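# AN EXPONENTIAL LOWER BOUND FOR CENTERED BUNDLE METHODS WITH EXACT CUTS, AND A POLYNOMIAL METHOD WITH LOWERED CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stabilization and inexact model minimization can make the oracle complexity of a bundle method polynomial in the dimension $n$ and the logarithm of the accuracy. We consider methods that keep all their cuts, predict a descent, and solve the master problem either exactly or within a polynomial factor of its central path. The stabilizing term is centered at the best point and may have aspect ratio up to $2^n$. We construct one polyhedral function on $\mathbb R^n$, with coefficients of polynomial bit size, on which every such method makes $2^n$ consecutive null steps when the cuts are exact. This holds even if all parameters are chosen with full knowledge of the function. The class contains full-memory forms of the proximal, interior proximal, analytic center and primal-dual column generation methods. We then show that exactness of the cuts is essential. For a strongly convex stabilizer, a log-barrier bundle method that lowers each cut on insertion needs $O(n^2\log^2(n/\varepsilon))$ oracle calls on normalized problems, and it never deletes or reweights a cut.

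**Key words.** bundle method, oracle complexity, logarithmic barrier, inexact oracle, column generation

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1. Introduction

We study the number of oracle calls needed to solve

$$\text{minimize } f(x),\quad x\in\overline X,$$

where $f$ is convex and $X\subset\mathbb R^n$ is open and convex. The oracle returns affine minorants $l_i$ of $f$, called cuts. A bundle method minimizes the model $\max_i l_i$ plus a stabilizing term and calls the oracle at the minimizer. It moves its center only if $f$ has decreased. Otherwise it has made a null step.

Harada [12] proposed a bundle method with three freedoms: a nonquadratic stabilizing term $d$, inexact model minimization, and inexact evaluation. His trial point can be computed from the barrier problem

$$\underset{x,\,r}{\text{minimize}}\quad r+\lambda_k^{-1}d(x,x^k)-\mu_k\sum_{i\in I_k}\log\bigl(r-l_i(x)\bigr),\tag{1.1}$$

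in which every cut has a positive multiplier and is therefore kept. As he observes, (1.1) links proximal bundle methods to analytic center methods. We ask whether these freedoms yield a complexity bound polynomial in $n$ and $\log(1/\varepsilon)$. We review earlier work on each of them in turn.

The first is the stabilizing term. Without one, Kelley's method can take exponentially many steps [20, Section 3.3]. Proximal and level methods have bounds polynomial in $1/\varepsilon$ [6, 14, 16], and the experiments in [16] suggest about $n\log(1/\varepsilon)$ steps. Lin and Zhang [17] prove linear convergence for piecewise smooth functions with quadratic growth. Their bound depends on the number of pieces and on a condition number. Nonquadratic terms are treated in [2, 8, 12].

The second is model minimization. Analytic center methods [7, 10] and primal-dual column generation [11] use well-centered suboptimal points of the master problem. When all cuts are kept, the classical bounds are again polynomial in $1/\varepsilon$ [9, 10]. Bounds polynomial in $\log(1/\varepsilon)$ were obtained by deleting cuts, with either the logarithmic or the volumetric barrier [1, 18, 21].

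The third is evaluation. In [12], as is usual, oracle errors are a nuisance, and the aim is to show that convergence survives them.

Our main result, Theorem 4.3, shows that the first two freedoms do not suffice. We define a class of *centered bundle methods*. They keep all cuts and satisfy three conditions:

- the complementarity products agree within a factor $\rho$;
- the master solution predicts a descent;
- the stabilizing term has aspect ratio at most $2^n$ about the center.

For every $n\ge4$ and $\rho\ge1$ we construct a function, with coefficients of bit size polynomial in $n$ and $\rho$, on which all these methods make $2^n$ null steps with exact cuts. The function is fixed before the method is chosen. Hence no rule for the proximal parameter, barrier parameter, metric or line search avoids the bound while staying in the class.

Our second result, Theorem 5.1, shows that adding the third freedom suffices. If $d$ is strongly convex and each inserted cut is lowered by an explicit amount, then trial points of the form (1.1) reach accuracy $\varepsilon$ on a given sublevel set of $d$ in polynomially many steps. The bound is weaker than that of Vaidya's method [21]. Its purpose is to show that lowering the cuts can turn an exponential running time into a polynomial one.

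The lower bound uses a binary counter in the tradition of Klee and Minty [15]. An exponential example for one insertion rule of Wolfe's minimum-norm method appears in [4]. We also use the fact, exploited in [5], that redundant constraints bend the central path. The difficulty here is that these constraints cannot be given in advance. The method must generate them itself, as supporting planes of one convex function. We arrange that $K$ old cuts force it to generate about $K/\mathrm{poly}(n,\rho)$ new ones, and we repeat this in the same variables. The upper bound combines shallow cuts, as in [1, 21], with a determinant argument familiar from online Newton methods [13].

Section 2 defines the class and gives examples. Section 3 constructs the function, and Section 4 proves the lower bound. Section 5 treats lowered cuts. Section 6 applies both results to Lagrangian relaxation, and Section 7 concludes.

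We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q=\langle Qv,v\rangle^{1/2}$, $\mathbf 1$ for the vector of ones, and $\partial_\epsilon$ for the $\epsilon$-subdifferential.

## 2. Centered bundle methods

Only the steps before the first descent matter for the lower bound. During these steps the center is the starting point $x^0$. In Sections 2–4 the oracle is exact: at a point $q$ it returns $l(x)=f(q)+\langle g,x-q\rangle$ with $g\in\partial f(q)$.

**Algorithm 1 (centered bundle method with centrality $\rho\ge1$)**

**Step 0. Initialize.** Call the oracle at $x^0$ to obtain $l_0$. Set $k=0$.

**Step 1. Master problem.** Choose $y\in\mathbb R^n$, $r\ge\max_{i\le k}l_i(y)$, convex weights $\theta_0,\dots,\theta_k$ and $\alpha\in(0,1]$ that satisfy (M1)–(M3) below.

**Step 2. Evaluation.** Call the oracle at $q=x^0+\alpha(y-x^0)$ to obtain $l_{k+1}$.

**Step 3. Descent test.** If $f(q)\le f(x^0)$, stop. Otherwise increase $k$ by one and go to Step 1 (null step).

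Let $g^i$ be the slope of $l_i$, and put

$$\sigma_i=r-l_i(y),\qquad s=\sum_i\theta_ig^i,\qquad \gamma=\sum_i\theta_i\sigma_i,\qquad \mu=\min_i\theta_i\sigma_i .$$

The conditions are as follows.

**(M1)** $\theta_i\sigma_i\le\rho\mu$ for all $i\le k$.

**(M2)** $r<f(x^0)$.

**(M3)** If $\|q-x^0\|\le1$, then $\|s\|\,\|y-x^0\|\le2^n\bigl(f(x^0)-r+\gamma\bigr)$.

Exact model minimization satisfies (M1) with $\mu=0$. The solution of (1.1) satisfies it with $\rho=1$ and $\theta_i=\mu_k/\sigma_i$. The class is invariant under translations and under multiplication of $f$ by a positive constant. We will use the identity

$$\sum_i\theta_il_i(x)=r-\gamma+\langle s,x-y\rangle .\tag{2.1}$$

The next lemma explains (M3) as a bound on the aspect ratio of the stabilizer.

**Lemma 2.1.** *Assume (M2). Let $\psi$ be convex and $-s\in\partial_{\tau\gamma}\psi(y)$ with $\tau\ge0$. Suppose $\psi\le\psi(y)$ on the ball of radius $\|y-x^0\|/\kappa$ about $x^0$. If $\kappa(1+\tau)\le2^n$, then (M3) holds.*

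**Proof.** On that ball, $\langle -s,x-y\rangle\le\tau\gamma$. Maximizing over $x$ gives
$$\|s\|\,\|y-x^0\|/\kappa\le\langle s,x^0-y\rangle+\tau\gamma.$$
By (2.1), $\langle s,x^0-y\rangle\le f(x^0)-r+\gamma$. By (M2), $\gamma$ has the same upper bound. ∎

The following methods belong to the class when they keep all cuts and $x^0$ is not optimal.

**2.1. Exact master problems.** The proximal bundle method is covered for any proximal parameters and any variable metric of condition number at most $4^n$. So are level methods that project the center onto a level set of the model, because that projection solves a proximal problem. For Kelley's method and trust region methods on cubes centered at $x^0$, let $\psi$ be the indicator of the cube and $\kappa=\sqrt n$.

**2.2. Analytic centers.** Consider the analytic center of
$$\{(x,r):\|x-x^0\|_\infty\le R,\ \ l_i(x)\le r\le f(x^0)\ \text{for all } i\},$$
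with any positive weight on the upper bound and an optional quadratic proximal term [7, 10]. Then $\theta_i$ is proportional to $1/\sigma_i$, so $\rho=1$. Here $\psi(x)=\sum_j\omega((x_j-x_j^0)^2)$ with $\omega$ convex, increasing and $\omega(0)=0$. Such an $\omega$ is superadditive, so we can take $\kappa=\sqrt n$.

**2.3. Well-centered suboptimal solutions.** Following [11], take a feasible primal-dual pair of the linear master problem on such a cube, with all complementarity products within a factor $\rho$. Lemma 2.1 applies with $\kappa=\sqrt n$ and $\tau=2n\rho$, provided $\sqrt n(1+2n\rho)\le2^n$. Our instance has $f(x^0)=0>\min f$. On it, (M2) holds whenever the duality gap is smaller than the absolute value of the lower bound.

**2.4. Smoothing and interior distances.** The factor $\alpha$ allows any of these methods to be combined with smoothing toward the center [3, 22]. The interior method of [12] is treated in Corollary 4.4.

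## 3. The hard function

Fix integers $n\ge4$ and $\rho\ge1$. Put

$$H=n-2,\qquad B=8H^3,\qquad M_j=2^{-j}+\frac1{4H^2},\qquad w_h=H+h\quad(0\le h<H).$$

Coordinates of $\mathbb R^H$ and binary digits are numbered from $0$.

**3.1. A binary counter.** Let $1\le b\le H$. For $1\le i<2^b$, let the *level* $h(i)$ be the position of the lowest digit 1 of $i$. Let $S(i)$ be the set of positions $e$ with $h(i)<e<b$ at which $i$ has digit 0. For $(t,U)\in\mathbb R\times\mathbb R^H$, define

$$C_i(t,U)=U_{h(i)}-2^{h(i)}Bt-\sum_{e\in S(i)}\bigl(t-M_{e-h(i)}U_e\bigr).$$

Consider minimizing $\langle w,v\rangle$ subject to $v\ge0$ and $C_i(1,v)\ge0$ for $i\le c$. The next lemma shows that an approximate solution violates $C_{c+1}$. Its tolerances are absolute constants, although $c$ may be exponentially large.

**Lemma 3.1.** *Let $0\le c<2^b-1$ and $v\ge-\mathbf 1$, with $C_i(1,v)\ge0$ for $1\le i\le c$. Suppose there are $\nu_i,\omega_h\ge0$ such that, for $i\le c$ and $h<b$,*

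$$\nu_iC_i(1,v)\le\frac1{16},\qquad 0\le\omega_hv_h\le\frac1{16},\qquad \Bigl|\omega_h+\sum_{i\le c}\nu_i\frac{\partial C_i}{\partial U_h}-w_h\Bigr|\le\frac18 .$$

*Then, at $(1,v)$, the following hold.*

*(i) Every $C_i$ of level less than $h(c+1)$ is nonnegative.*

*(ii) $C_{c+1}\le-1$, and every other $C_i$ of level $h(c+1)$ is strictly larger than $C_{c+1}$.*

**Proof.** Let $V_h$ be the sum of the $\nu_i$ of level $h$. All the partial derivatives are nonnegative, so $V_h\le w_h+\frac18$. Hence

$$\sum_{e<h}M_{h-e}V_e\le\Bigl(w_h-\frac78\Bigr)+\frac{H\cdot2H}{4H^2}=w_h-\frac38 ,$$

and the last hypothesis gives

$$\omega_h+V_h\ge\tfrac14 .\tag{3.1}$$

Write $c_h$ for the digits of $c$. We prove by downward induction on $h<b$ that

$$c_h=1\ \Rightarrow\ v_h\ge2^hB,\qquad\quad c_h=0\ \Rightarrow\ 0\le v_h\le\tfrac12 .\tag{3.2}$$

Suppose $c_h=1$. Let $i\le c$ be obtained from $c$ by clearing the digits below $h$. For $e\in S(i)$ we have $c_e=0$, so $M_{e-h}v_e<1$. Thus $C_i(1,v)\ge0$ gives $v_h\ge2^hB$.

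Suppose $c_h=0$, and let $i\le c$ have level $h$. The highest position $e$ at which $i$ and $c$ differ satisfies $e>h$, $c_e=1$ and $e\in S(i)$. By the induction hypothesis,

$$C_i(1,v)\ge-1-2^hB-(H-1)+M_{e-h}2^eB=2^{e+1}H-H\ge2^eH .$$

There are at most $2^{e-h-1}$ such $i$ for each $e$. Therefore
$$V_h\le\sum_{h<e<b}\frac{2^{e-h-1}}{16\cdot2^eH}\le\frac1{32}.$$
Now (3.1) gives $\omega_h\ge\frac18$, so $0\le v_h\le\frac12$. This proves (3.2).

By (3.2), for $e>h$ the number $1-M_{e-h}v_e$ is positive if $c_e=0$ and negative if $c_e=1$. So the unique smallest $C_i$ of level $h$ is the one whose index agrees with $c$ above position $h$. If $h<h(c+1)$, then $c_h=1$ and this index is at most $c$, which proves (i). If $h=h(c+1)$, then $c_h=0$, the index is $c+1$, and the value is at most $\frac12-B$. This proves (ii). ∎

**3.2. Nested stages.** Put $A=2^{10}\rho H^5$ and $J=2A(H+1)$. There are $J$ *stages*. Their sizes $b_1\le\dots\le b_J$ take each of the values $0,1,\dots,H$ exactly $2A$ times. Put

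$$\beta_j=2^{b_j}B,\qquad \delta_j=\frac1{2\beta_j\langle w,\mathbf 1\rangle},\qquad \chi_j=(8\rho)^{-j}.$$

Since $\langle w,\mathbf 1\rangle\le2H^2$, we have

$$2^{b_j}A\,\delta_j\ge32\rho .\tag{3.3}$$

Let $Z$ be a large power of two. *In Sections 3 and 4, $O(a)$ denotes a quantity of norm at most $2^{p(n,\rho)}a$, where the polynomial $p$ depends neither on $Z$ nor on the run of the algorithm.* Every requirement on $Z$ below asks that a term $O(1/Z)$ be smaller than a positive number whose reciprocal is $O(1)$. All are therefore met with $\log Z$ polynomial in $n$ and $\rho$.

Write $x=(T,x',x'')\in\mathbb R\times\mathbb R\times\mathbb R^H$. Define linear functions $t_j\in\mathbb R$ and $U^j\in\mathbb R^H$ of $x$ by

$$t_0=Zx',\quad U^1=Zx'',\qquad t_j=t_{j-1}+\delta_j\langle w,U^j\rangle,\quad U^{j+1}=Z\,(U^j-\beta_jt_j\mathbf 1).$$

Thus stage $j+1$ magnifies a thin cone around the ray $U^j=\beta_jt_j\mathbf 1$. The inverse relations are

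$$U^j=\beta_jt_j\mathbf 1+U^{j+1}/Z,\qquad t_{j-1}=t_j-\delta_j\langle w,U^j\rangle .\tag{3.4}$$

Both $(T,t_{\ell-1},U^\ell)$ and $(T,t_\ell,U^\ell)$ are coordinate systems on $\mathbb R^n$. Backward induction in (3.4) gives the following property.

**(Z)** For $j<\ell$, the functions $t_j$ and $U^j$ are linear in $(t_{\ell-1},U^\ell)$. Their coefficients are $O(1)$ on $t_{\ell-1}$ and $O(1/Z)$ on $U^\ell$.

We now list affine functions, called *pieces*, in ordered groups.

1. The first group contains only the *outer piece* $\frac12-T$.
2. The groups of stages $j=1,\dots,J$ follow in order. The first group of stage $j$ contains the *walls* $U^j_0,\dots,U^j_{H-1}$ and the *cap* $\chi_jT-t_j$. Then, for $h=0,\dots,b_j-1$, comes the group of *counter pieces* $C_i(t_j,U^j)$ of level $h$, defined with $b=b_j$.
3. The last group contains only $t_0$.

The rank of a piece is the number of groups after its own. With $\Omega=Z^{J+1}$, define

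$$f(x)=\max_{a}\bigl(-\Omega^{\operatorname{rank}a}\,a(x)\bigr),\tag{3.5}$$

where $a$ ranges over all pieces. Then $f(0)=0$. At $0$ the oracle returns $l_0=-t_0$. Elsewhere it returns any term attaining the maximum in (3.5).

Every piece except the outer one is linear and satisfies

$$a(x)=O(Z^J\|x\|).\tag{3.6}$$

**Lemma 3.2.** *Let $m=2^{-J-2}\chi_J$. There is a point $\bar x$ with $T(\bar x)=1$ and $\|\bar x\|\le2$ at which every linear piece is at least $m$.*

**Proof.** Take $T=1$, $t_J=\chi_J/2$ and $U^J=\beta_Jt_J\mathbf 1$. By (3.4) and the choice of $\delta_j$,
$$t_j=2^{j-J}t_J+O(1/Z),\qquad U^j=\beta_jt_j\mathbf 1+O(1/Z).$$
The counter pieces of stage $j$ satisfy $C_i(1,\beta_j\mathbf 1)\ge B$. Hence every linear piece is at least $2m-O(1/Z)$. Also $\|\bar x\|=1+O(1/Z)$. ∎

## 4. The lower bound

Run Algorithm 1 on (3.5) from $x^0=0$, and identify each cut with its piece. A stage of positive size is *complete* if the bundle contains all its counter pieces. A stage of size zero is complete if the bundle contains one of its walls. A bundle of at most $2^n$ cuts has an incomplete stage, because $2A(2^H-1)>2^n$. Let $\ell$ be the first one.

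Call the bundle *regular* if:

- its pieces are distinct;
- it contains no piece of a stage after $\ell$;
- its counter pieces of stage $\ell$ are $C_1,\dots,C_c$ for some $c\ge0$.

The *early* pieces are the outer piece, all pieces of the stages before $\ell$, and the walls and cap of stage $\ell$. They need not be in the bundle.

In the next two lemmas the bundle is regular and has at most $2^n$ cuts. We also assume that the query point satisfies

$$a(q)\ge-O(\|q\|/Z)\quad\text{for every early piece }a.\tag{4.1}$$

Let $a_i$ be the piece of $l_i$, and put $\nu_i=\theta_i\Omega^{\operatorname{rank}a_i}$. Then (2.1) reads

$$\sum_i\nu_ia_i(x)=\gamma-r-\langle s,x-y\rangle .\tag{4.2}$$

In estimates, $T$, $t_j$ and $U^j$ are evaluated at $y$. From $l_0(y)\le r<0$ we get $0<-r\le t_0$ and $\sigma_0\le t_0$. Together with (M1), this gives

$$\mu\le t_0,\qquad 0<\gamma-r\le(2^n\rho+1)\,t_0 .\tag{4.3}$$

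The symbol $\xi$ denotes nonnegative quantities of size $O(t_0/Z)$, possibly different at each occurrence.

**Lemma 4.1.** *The following hold.*

*(i) $T>0$, $t_0=O(T)$, $\|y\|=O(t_0)$, $s=O(1)$ and $\sum_i\nu_i=O(1)$.*

*(ii) $\nu_0=1-O(1/Z)$, and $\mu\le\nu_ia_i(y)\le\rho\mu+\xi$ for $i\ge1$.*

*(iii) $t_0-\xi\le t_j\le t_\ell+\xi$ for $j\le\ell$, and $t_\ell\le\chi_\ell T+\xi$. Moreover $U^\ell\ge-\xi\mathbf 1$ and $U^\ell=O(t_0)$.*

**Proof.** For linear pieces, (4.1) also holds with $y$ in place of $q$. The walls and cap of stage 1 are early, so

$$U^1\ge-O(\|y\|/Z)\mathbf 1,\qquad t_0+\delta_1\langle w,U^1\rangle\le\chi_1T+O(\|y\|/Z).$$

Since $t_0>0$, it follows that $T\ge-O(\|y\|/Z)$ and $t_0+\|U^1\|=O(\|y\|)$. Thus the coordinates of $y$ other than $T$ are $O(\|y\|/Z)$. Consequently $T\ge\frac34\|y\|>0$ and $t_0=O(T)$.

Applying (4.1) to the outer piece now gives $\frac34\|q\|\le\frac12+\frac14\|q\|$. Hence $\|q\|\le1$, and the inequality in (M3) is available.

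Let $\hat x=(T/2)\bar x$. Every piece in the bundle is at least $mT/2$ at $\hat x$. For linear pieces this follows from Lemma 3.2. If the outer piece is in the bundle, it is positive at $y$ and larger by $T/2$ at $\hat x$. Since $\|\hat x-y\|\le2\|y\|$, (4.2), (M3) and (4.3) give

$$\frac{mT}2\sum_i\nu_i\le(1+2^{n+1})(\gamma-r)=O(t_0).$$

As $\sum_i\nu_i\ge1$, we obtain $T=O(t_0)$. As $t_0=O(T)$, we obtain $\sum_i\nu_i=O(1)$. Finally (M3) and (4.3) give $s=O(1)$. This proves (i).

For (ii), note that $\sum_{i\ge1}\theta_i\le\Omega^{-1}\sum_i\nu_i=O(1/Z)$ and $\nu_ia_i(y)=\theta_i\sigma_i+\theta_i|r|$.

For (iii), the early walls give $U^j\ge-\xi\mathbf 1$, and hence $t_j\ge t_{j-1}-\xi$, for $j\le\ell$. The cap of stage $\ell$ gives $t_\ell\le\chi_\ell T+\xi$. The last bound follows from $\delta_\ell\langle w,U^\ell\rangle=t_\ell-t_{\ell-1}$. ∎

Let $K$ be the number of walls and counter pieces in the bundle that belong to stages before $\ell$. By (Z), each of them is almost a multiple of $t_{\ell-1}=t_\ell-\delta_\ell\langle w,U^\ell\rangle$. Together they act on stage $\ell$ like the linear objective $\langle w,U^\ell\rangle$, with a weight that grows with $K$. The next lemma makes this precise.

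**Lemma 4.2.** *Let $I$ index the walls and counter pieces of stage $\ell$ in the bundle. There is $P>0$ such that $Pt_\ell\ge t_0/2+K\mu$ and, in the coordinates $(T,t_\ell,U^\ell)$,*

$$\sum_{i\in I}\frac{\nu_i}{P\delta_\ell}\,\frac{\partial a_i}{\partial U^\ell_h}=w_h+O(1/Z)\qquad(0\le h<H).\tag{4.4}$$

**Proof.** Let $\nu_{(j)}$ be the multiplier of the cap of stage $j$, or zero if that cap is absent. Define the linear function

$$F=\nu_0t_0+{\sum}'\nu_ia_i-\sum_{j<\ell}\nu_{(j)}t_j ,$$

where $\sum'$ runs over the $K$ pieces just described. Then $\sum_i\nu_ia_i-F-\sum_{i\in I}\nu_ia_i$ depends only on $T$ and $t_\ell$. By (Z) and Lemma 4.1(i),

$$F=Pt_{\ell-1}+\langle E,U^\ell\rangle,\qquad P=O(1),\quad E=O(1/Z).$$

For $j<\ell$, Lemma 4.1 gives $\nu_{(j)}(\chi_j-\chi_\ell)T\le\rho\mu+\xi$. Therefore

$$\sum_{j<\ell}\nu_{(j)}t_j\le\sum_{j<\ell}\frac{\rho\mu}{(8\rho)^{\ell-j}-1}+\xi\le\frac\mu4+\xi\le\frac{t_0}4+\xi .$$

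Evaluating $F$ at $y$ and using Lemma 4.1(ii), we find
$$Pt_{\ell-1}\ge\tfrac34t_0+K\mu-\xi.$$
By Lemma 4.1(iii), $P>0$ and $Pt_\ell\ge t_0/2+K\mu$. In particular $1/(P\delta_\ell)=O(1)$.

Now increase $U^\ell_h$ by one, keeping $T$, $t_\ell$ and the other components of $U^\ell$ fixed. Then $t_{\ell-1}$ decreases by $\delta_\ell w_h$. The functions $t_0$ and $U^1$ change by $O(1)$, so $x$ changes by $O(1/Z)$. Since $s=O(1)$, (4.2) gives

$$-P\delta_\ell w_h+E_h+\sum_{i\in I}\nu_i\frac{\partial a_i}{\partial U_h^\ell}=O(1/Z).$$

Dividing by $P\delta_\ell$ proves (4.4). ∎

**Theorem 4.3.** *For all integers $n\ge4$ and $\rho\ge1$, there are a convex piecewise affine function $f:\mathbb R^n\to\mathbb R$ and an exact oracle for it with the following properties.*

*(i) $f(0)=0$, $\min f\le-1$, and all minimizers lie in the unit ball.*

*(ii) The coefficients of $f$ are rational, with bit size polynomial in $n$ and $\rho$. The oracle runs in time polynomial in $n$, $\rho$ and the size of the query.*

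*(iii) In every run of Algorithm 1 from $x^0=0$ with centrality $\rho$, the first $2^n$ steps are null steps.*

**Proof.** We first prove (iii) for the function (3.5). The initial bundle $\{t_0\}$ is regular. It suffices to show that a step from a regular bundle of at most $2^n$ cuts is a null step and leaves the bundle regular. All cuts in the bundle are negative at $y$ and nonpositive at $0$, so they are negative at $q$. A null step therefore always returns a new piece.

*Case 1: $f(q)>0$ and the oracle returns an early piece.* This is a null step, and regularity is preserved. If stage $\ell$ becomes complete, the next stage has no piece in the bundle.

*Case 2: otherwise.* Either $f(q)\le0$, or the returned piece is linear and has smaller rank than every early piece. In both situations (3.5) and (3.6) imply (4.1). Thus Lemmas 4.1 and 4.2 apply.

By (4.4), $I$ is not empty. Since stage $\ell$ is incomplete, its size $b=b_\ell$ must be positive, and $c<2^b-1$. All earlier stages are complete, so

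$$K\ge2A\Bigl(1+\sum_{e=1}^{b-1}(2^e-1)\Bigr)\ge2^bA .$$

Put $v=U^\ell/t_\ell$. For $i\in I$, the two lemmas and (3.3) give

$$0\le\frac{\nu_i}{P\delta_\ell}\cdot\frac{a_i(y)}{t_\ell}\le\frac{\rho\mu+\xi}{\delta_\ell(t_0/2+K\mu)}\le\frac{\rho}{\delta_\ell K}+O(1/Z)\le\frac1{16}.$$

This estimate holds for every value of $\mu$, including $\mu=0$. Also $v\ge-\mathbf 1$, and the pieces in the bundle are positive at $y$. Together with (4.4), these are the hypotheses of Lemma 3.1. The multipliers are $\nu_i/(P\delta_\ell)$, with multiplier zero for absent walls.

Let $R$ be the rank of the piece $C_{c+1}$ of stage $\ell$. Its term in (3.5) is at least $\Omega^Rt_\ell>0$ at $y$. We compare it with the other pieces that are not early.

- Those of larger rank have nonpositive terms, by Lemma 3.1(i).
- Those of equal rank have strictly smaller terms, by Lemma 3.1(ii).
- Those of smaller rank have terms $\Omega^R\,O(t_\ell/Z)$, by (3.6) and Lemma 4.1.

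By linearity the same comparisons hold at $q$. Hence $f(q)>0$. As we are in Case 2, the returned piece is not early, so it is $C_{c+1}$. The bundle stays regular, and (iii) follows.

By Lemma 3.2, $f(\bar x/4)\le-m/4$. If $f(x)\le0$, all pieces are nonnegative at $x$. Then $0\le T\le\frac12$ and $t_0,U^1=O(1)$, so $\|x\|\le1$. Multiplying $f$ by $4/m$ gives (i) and preserves (iii).

Finally, $J$, the number of groups and $\log Z$ are polynomial in $n$ and $\rho$. In a counter group of level $h$, a smallest piece is found by putting $e$ in $S(i)$ exactly when $t_j>M_{e-h}U_e^j$. This proves (ii). ∎

The Lipschitz constant $L$ of this function has $\log L$ polynomial in $n$ and $\rho$. Hence no method of the class with $\rho$ polynomial in $n$ has oracle complexity polynomial in $n$ and $\log(L/\varepsilon)$, even when a minimizer lies within distance one of $x^0$.

We next apply the theorem to the method of [12].

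**Corollary 4.4.** *Let $n\ge4$, $X=\mathbb R^n_{++}$ and $x^0=2\cdot\mathbf 1$. Let $d$ be an interior proximal distance with*
$$d_1\|x-x^0\|^2\le d(x,x^0)\le d_2\|x-x^0\|^2\quad\text{for }\|x-x^0\|\le1,$$
*where $0<d_2\le4^nd_1$. Fix $\lambda_L>0$ and $\bar\gamma>0$. Let $f$ be the function of Theorem 4.3 for $\rho=1$, and put*
$$\tilde f(x)=(1+\bar\gamma+d_2/\lambda_L)\,f(x-x^0).$$
*Suppose that all cuts are exact and kept, and that the trial points solve (1.1) with $\lambda_k\ge\lambda_L$ and $0<\mu_k|I_k|\le\bar\gamma$. Then the first $2^n$ steps on $\tilde f$ are null steps.*

**Proof.** While the center is $x^0$, the point $y$ minimizes $\sum_i\theta_il_i+d(\cdot,x^0)/\lambda_k$. Comparing $y$ with a minimizer of $\tilde f$ and using (2.1), we obtain
$$r\le\min\tilde f+d_2/\lambda_L+\bar\gamma\le-1.$$
This is (M2). Condition (M1) holds with $\rho=1$, and Lemma 2.1 gives (M3) with $\kappa=\sqrt{d_2/d_1}$. By Theorem 4.3, each trial value exceeds $\tilde f(x^0)$. Since the predicted decrease is positive, the descent test fails. ∎

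## 5. Lowered cuts

We now let the algorithm lower a cut before inserting it. The oracle itself may also be inexact. We assume the following.

**(A1)** The function $d(\cdot,x^0)$ is closed, nonnegative, 1-strongly convex and zero at $x^0\in X$. Its domain lies in $\overline X$. It is differentiable on $X$ and has no subgradient outside $X$.

**(A2)** The set $X_R=\{x:d(x,x^0)\le R^2\}$ contains the ball of radius $R_0>0$ about $x^0$.

**(A3)** At $y\in X$, the oracle returns an affine function $l$ with $l\le f$ on $\overline X$ and slope of norm at most $L$. The error $f(y)-l(y)$ need not be known.

Examples for (A1) are the quadratic distance on $\mathbb R^n$ and the Kullback–Leibler distance plus $\frac12\|x-x^0\|^2$ on the positive orthant.

Let $0<\varepsilon\le LR$. After translation and scaling we may assume that $x^0=0$, $L=R=1$, and the first oracle value is $0$. Scaling replaces $\varepsilon$ by $\varepsilon/(LR)$ and $R_0$ by $R_0/R$. We write $z=(x,r)$.

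**Algorithm 2 (barrier bundle method with lowered cuts)**

**Step 0. Initialize.** Let $M$ be the least positive integer with
$$M>4(n+1)\log\bigl(46\sqrt M/(\varepsilon R_0)\bigr).$$
Set $\vartheta=\sqrt{512M}$, $N=512M^2$, $G_0(z)=d(x,0)+r^2/2$, $Q_0=I$ and $\bar f=+\infty$. Perform Steps 1–4 for $k=0,\dots,N-1$.

**Step 1. Master problem.** Compute the minimizer $z^k=(y^k,r_k)$ of $G_k$.

**Step 2. Evaluation.** If $r_k<\bar f$, call the oracle at $y^k$. Obtain $l$ with slope $g$, and set $\bar f=\min\{\bar f,l(y^k)\}$.

**Step 3. Direction.** If the oracle was just called and $l(y^k)\ge r_k$, set $a^k=(-g,1)$. Otherwise set $a^k=(0,-1)$.

**Step 4. Update.** Set $\sigma_k=\vartheta\|a^k\|_{Q_k^{-1}}$ and

$$G_{k+1}(z)=G_k(z)-\log\Bigl(1+\frac{\langle a^k,z-z^k\rangle}{\sigma_k}\Bigr),\qquad Q_{k+1}=Q_k+\frac{a^k(a^k)^\top}{\sigma_k^2}.$$

By (A1), $z^k$ exists and $y^k\in X$. When $a^k=(-g,1)$, the new term equals $-\log(r-l(x)+\eta_k)$ up to a constant, where

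$$\eta_k=\sigma_k+l(y^k)-r_k>0 .$$

So the algorithm inserts the lowered cut $l-\eta_k$. This happens in particular at $k=0$.

Apart from $d$ and these cuts, the terms of $G_k$ depend only on $r$. Let $1/\mu_k$ be the sum of the reciprocal slacks of the lowered cuts at $z^k$. Comparing optimality conditions shows that, for $k\ge1$, the point $z^k$ solves (1.1) for these cuts, with center $0$ and $\lambda_k=1/\mu_k$.

For the quadratic distance, every oracle call after the first therefore satisfies (M1)–(M3), with $\rho=1$ and the lowered cuts in place of the exact ones. Until the first descent, every answer of an exact oracle is inserted. During that phase, lowering is the only departure from Algorithm 1.

**Theorem 5.1.** *Assume (A1)–(A3) and $0<\varepsilon\le LR$. Algorithm 2 makes at most*

$$N=O\Bigl(n^2\log^2\frac{4nLR^2}{\varepsilon R_0}\Bigr)$$

*oracle calls, with an absolute implied constant. Let $\varphi$ be the maximum of all affine functions returned by the oracle. At termination,*

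$$\bar f\le\min_{X_R}\varphi+\varepsilon .\tag{5.1}$$

*Hence the query point with oracle value $\bar f$ is $(\varepsilon+\eta)$-optimal relative to $X_R$, where $\eta$ is the oracle error at that point.*

**Proof.** The bound on $N$ follows from Step 0, and the last assertion follows from (5.1) and $\varphi\le f$.

Suppose that (5.1) fails. With the final value of $\bar f$, put
$$D=\{(x,r):x\in X_1,\ \varphi(x)\le r\le\bar f\}.$$
There is $\hat x\in X_1$ with $\varphi(\hat x)<\bar f-\varepsilon$. The set $X_1$ lies in the ball of radius $\sqrt2$, and it contains the ball of radius $\varepsilon R_0/8$ about $(1-\varepsilon/8)\hat x$. On the latter ball $\varphi\le\bar f-\varepsilon/2$, since $\varphi$ is 1-Lipschitz. Hence $D$ contains a ball of radius $\varepsilon R_0/8$.

Fix $z=(x,r)\in D$. The first cut gives $-\sqrt2\le r\le0$, so $G_0(z)\le2$. We also have
$$\langle a^k,z-z^k\rangle\ge0\qquad(k<N).\tag{5.2}$$
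For $a^k=(-g,1)$, this follows from $r\ge l(x)$ and $l(y^k)\ge r_k$. Otherwise it follows from $r_k\ge\bar f\ge r$.

Let $z^N$ minimize $G_N$, and put $\Delta_k=G_k(z)-G_k(z^k)$. We prove by induction on $k\le N$ that

$$\Delta_k\le2+2k/\vartheta^2,\qquad \|z-z^k\|_{Q_k}\le\vartheta/4 .\tag{5.3}$$

The first inequality holds for $k=0$. Assume it holds for $k$, and that the second holds for all $i<k$. Then $\Delta_k\le2+2M\le\vartheta^2/128$.

Let $E_k=\{v:\|v-z\|_{Q_k}\le\vartheta/2\}$. For $v\in E_k$ and $i<k$, the relation $Q_i\preceq Q_k$ gives
$$|\langle a^i,v-z^i\rangle|\le\frac{\sigma_i}{\vartheta}\|v-z^i\|_{Q_i}\le\frac34\sigma_i .$$
So on $E_k$ the Hessian of the $i$th logarithmic term is at least $a^i(a^i)^\top/(4\sigma_i^2)$. Thus $G_k$ is $\frac14$-strongly convex on $E_k$ in the norm $\|\cdot\|_{Q_k}$.

Suppose $z^k\notin E_k$, and let $v$ be the point where the segment from $z$ to $z^k$ leaves $E_k$. Then $v$ minimizes $G_k$ on $[z,v]$, so $\Delta_k\ge G_k(z)-G_k(v)\ge\vartheta^2/32$. This is impossible. Hence $z^k\in E_k$ and

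$$G_k(v)-G_k(z^k)\ge\tfrac18\|v-z^k\|_{Q_k}^2\qquad(v\in E_k).\tag{5.4}$$

Taking $v=z$ gives the second inequality in (5.3).

Now let $k<N$, let $v$ be arbitrary, and put $t=\|v-z^k\|_{Q_k}$. Since $\log(1+u)\le u$, we have $G_{k+1}(v)\ge G_k(v)-t/\vartheta$. If $t\le\vartheta/4$, then $v\in E_k$, and (5.4) gives
$$G_{k+1}(v)-G_k(z^k)\ge t^2/8-t/\vartheta\ge-2/\vartheta^2 .$$
If $t>\vartheta/4$, then (5.4) and convexity give $G_k(v)-G_k(z^k)\ge\vartheta t/32\ge t/\vartheta$. In both cases $G_{k+1}(v)\ge G_k(z^k)-2/\vartheta^2$. By (5.2), $G_{k+1}(z)\le G_k(z)$. Hence $\Delta_{k+1}\le\Delta_k+2/\vartheta^2$, which completes the induction.

Since $z\in D$ was arbitrary, the ellipsoid $\{v:\|v-z^N\|_{Q_N}\le\vartheta/4\}$ contains a ball of radius $\varepsilon R_0/8$. Therefore

$$\log\det Q_N\le2(n+1)\log\frac{2\vartheta}{\varepsilon R_0}<\frac M2 .$$

On the other hand, every update multiplies the determinant by $1+\vartheta^{-2}$. Thus $\log\det Q_N\ge N/(2\vartheta^2)=M/2$, a contradiction. ∎

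## 6. Application to Lagrangian relaxation

Consider the problem

$$\text{maximize } c(\zeta)\quad\text{subject to}\quad u(\zeta)\le0,\ \ \zeta\in\mathcal Z,$$

where $\mathcal Z$ and the $n$ components of $u$ are convex, and $c$ is concave. Its dual function is $f(x)=\sup_{\zeta\in\mathcal Z}\{c(\zeta)-\langle x,u(\zeta)\rangle\}$ for $x\ge0$.

The function of Corollary 4.4 has this form. Write it as $\max_il_i$, and let $\mathcal Z$ be the unit simplex indexed by its pieces. Take $c(\zeta)=\sum_i\zeta_il_i(0)$ and $u(\zeta)=-\sum_i\zeta_ig^i$. The lower bound thus applies to column generation for a linear program with $n$ linking constraints and a polynomial-time pricing problem.

For Algorithm 2, an approximate solution $\zeta^i\in\mathcal Z$ of the relaxed problem gives the cut $l_i(x)=c(\zeta^i)-\langle x,u(\zeta^i)\rangle$. Inequality (5.1) then yields a primal solution by the accuracy certificate argument of [19].

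**Corollary 6.1.** *Assume (A1)–(A3) with $X=\mathbb R^n_{++}$, and suppose that all oracle errors are at most $\eta$. Let $x^*$ minimize $f$ over $\mathbb R^n_+$, and suppose that $X_R$ contains $\{x\ge0:\|x\|\le\|x^*\|+1\}$. After Algorithm 2, choose convex weights $\theta$ that maximize $\min_{X_R}\sum_i\theta_il_i$, and put $\bar\zeta=\sum_i\theta_i\zeta^i$. Then*

$$c(\bar\zeta)\ge f(x^*)-\varepsilon-\eta,\qquad \|\max\{u(\bar\zeta),0\}\|\le\varepsilon+\eta .$$

**Proof.** By convexity, the minimax theorem and (5.1), every $x\in X_R$ satisfies

$$c(\bar\zeta)-\langle x,u(\bar\zeta)\rangle\ge\sum_i\theta_il_i(x)\ge\bar f-\varepsilon\ge f(x^*)-\eta-\varepsilon .$$

Taking $x=0$ gives the first claim. For the second, take $x=x^*+v$ with $v\ge0$ and $\|v\|\le1$, and use $c(\bar\zeta)-\langle x^*,u(\bar\zeta)\rangle\le f(x^*)$. ∎

## 7. Conclusions and further research

With exact cuts and full memory, one function forces $2^n$ null steps on every method satisfying (M1)–(M3), from exact proximal steps to analytic centers. With lowered cuts, the same barrier master problem gives polynomial oracle complexity.

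The hard function is extremely ill-conditioned, so the lower bound does not describe typical behavior. It does not cover methods that delete or aggregate cuts. Nor does it cover methods that move the center without a descent, such as the original level method of [16].

Two questions remain. The first is whether exact cuts allow a polynomial bound when (M2) is dropped, so that the barrier parameter may be raised far above the current gap. The second is whether lowered cuts can achieve $O(n\log(n/\varepsilon))$ oracle calls without deletion.
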